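\documentclass[reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\id}{id}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\md}{\mathrm{d}}
\newcommand{\I}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dC}{\mathds{C}}
\newcommand{\dF}{\mathds{F}}
\newcommand{\dR}{\mathds{R}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}

\title{Completeness of the Hierarchy for Rank-Constrained Optimization\\
from a Single Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}


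\begin{abstract}
  A bound on the rank turns a semidefinite program into a hard non-convex
  problem. Yu, Simnacher, Nguyen, and G\"uhne showed that its value is
  nevertheless the limit of a hierarchy of semidefinite programs over symmetric
  quantum states. Their proof rests on the quantum de Finetti theorem and, for
  inequality constraints, on a measure-theoretic analysis. We give a short proof
  that needs only linear algebra and compactness in finite dimensions. Among the
  one-party states that pass all levels of the hierarchy, an extreme point cannot
  be changed by measuring a second party, and this forces it to be pure. The same
  argument covers complex and real matrices, equality and inequality constraints,
  and objective functions of higher order.
\end{abstract}

\maketitle

\section{Introduction}

Hard optimization problems are often approached through a sequence of
semidefinite programs (SDPs) of growing size. Such hierarchies are used to detect
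entanglement \cite{DPS}, to bound quantum correlations \cite{NPA}, and to
minimize polynomials \cite{Lasserre}. That each level gives a valid bound is
usually evident. The real task is to show completeness, i.e., that the bounds
converge to the true value.

For SDPs with a rank constraint, which include the Max-Cut problem and the
optimization over pure quantum states, a complete hierarchy was found by Yu,
Simnacher, Nguyen, and G\"uhne \cite{Yu}, building on work on the marginal
problem \cite{YuMarginal}. Their completeness proof has three stages. The finite
quantum de Finetti theorem \cite{CKMR}, which relies on Haar integration and
Schur's lemma, shows that the two-party marginals become separable. A result on
symmetric separable states \cite{TothGuehne} decomposes the limit into pairs of
identical pure states. A sum-of-squares argument then transfers the constraints
to each term. For inequality constraints the last stage fails, and
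Ref.~\cite{Yu} gives a second proof, which uses the infinite de Finetti theorem,
weak compactness of measures, and the Stone--Weierstrass and Riesz--Markov
theorems.

Related hierarchies have also been analyzed through de Finetti theorems, both for
quantum states \cite{BBFS,ZKFB} and for general convex bodies \cite{PLG,ZKSP}.
Recently, Pl\'avala \cite{Plavala} treated inequality constraints that couple two
systems by combining a de Finetti representation with martingale convergence or
with Lusin's theorem. Jeronimo, Wu, and Xu \cite{JWX} obtained a sharper finite
de Finetti theorem by a new method. It can replace the input to the first stage
above, but leaves the other stages in place.

In this paper, we prove completeness without any of the three stages. The point
is that one does not have to decompose a solution of the hierarchy, since a
single good pure state is enough. We find this state as an extreme point of the
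set of one-party marginals that pass all levels. It satisfies the constraints
because every point of that set does, so equalities and inequalities are equally
easy. Its purity follows from measuring one further party.

The ingredients have a long history. That extreme symmetric states factorize is
the idea behind the proofs of de Finetti theorems by Hewitt and Savage \cite{HS},
Hulanicki and Phelps \cite{HP}, and St{\o}rmer \cite{Stormer}; see
Ref.~\cite{FL} for a recent account. That the factors are pure for bosons goes
back to Hudson and Moody \cite{HM}. Conditioning is a standard tool for
lift-and-project hierarchies \cite{LS}, and the fact that measurements preserve
constraints of the present form is used in Refs.~\cite{BBFS,ZKFB,Plavala}. Our
contribution is to apply the extreme-point argument directly to a
finite-dimensional set of marginals that already carries the constraints. Neither
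a state of infinitely many parties nor a representing measure is then needed.

In Sec.~\ref{sec:main} we state the result for complex and for real matrices and
explain the idea. Section~\ref{sec:general} deals with inequality constraints and
higher-order objectives. The complete proof of the main theorem is given in
Appendix~\ref{app:main}, and it does not depend on the other appendices.

\section{Rank-constrained SDP and extreme points}\label{sec:main}

Let $\dF=\dC$ or $\dF=\dR$, let $X\in\dF^{n\times n}$ be Hermitian, let
$\Lambda:\dF^{n\times n}\to\dF^{m\times m}$ be linear, and let
$Y\in\dF^{m\times m}$. We are interested in
\begin{equation}
  \begin{aligned}
    \xi=&\max_{\rho\in\dF^{n\times n}} && \Tr(X\rho)\\
    &\quad\text{s.t.} && \Lambda(\rho)=Y,~\Tr(\rho)=1,\\
    & && \rho\ge0,~\rank(\rho)\le k.
  \end{aligned}
  \label{eq:problem}
\end{equation}
Throughout, a state is a positive semidefinite matrix of unit trace, a pure state
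is a state of rank one, and a maximum over the empty set is $-\infty$.

\subsection{Optimization over complex matrices}

We first recall the construction of Ref.~\cite{Yu} for $\dF=\dC$. The positive
semidefinite matrices of rank at most $k$ are those of the form
$\rho=WW^\dagger$ with $W\in\dF^{n\times k}$. Reading $W$ as a vector
$\ket{\varphi}$ in $\cH=\dC^n\otimes\dC^k$, this becomes
$\rho=\Tr_2(\ket{\varphi}\bra{\varphi})$, where $\Tr_2$ is the trace over
$\dC^k$. Thus, with
\begin{equation}
  \tX=X\otimes\I_k,\qquad
  \cE(\sigma)=\Lambda[\Tr_2(\sigma)]-\Tr(\sigma)Y,
\end{equation}
we have
\begin{equation}
  \xi=\max_{\sigma\in\cP}\Tr(\tX\sigma),
  \label{eq:pure}
\end{equation}
where $\cP$ is the set of pure states $\sigma$ on $\cH$ with $\cE(\sigma)=0$.

Level $N$ of the hierarchy involves $N$ parties $A,B,\dots,Z$, each with the
Hilbert space $\cH$. Its feasible region $\cG_N$ consists of the states $\Phi$ on
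$\cH^{\otimes N}$ that satisfy
\begin{align}
  &V_\pi\Phi=\Phi\quad\text{for all }\pi\in S_N,\label{eq:sym}\\
  &(\cE_A\otimes\id_{B\cdots Z})(\Phi)=0.\label{eq:cons}
\end{align}
Here $V_\pi$ permutes the parties, so Eq.~\eqref{eq:sym} is the same as
$P_N^+\Phi P_N^+=\Phi$, with $P_N^+$ the projector onto the symmetric subspace.
We write $\Phi_A$ and $\Phi_{AB}$ for the marginals of $\Phi$. The value of level
$N$ is then
\begin{equation}
  \xi_N=\max_{\sigma\in\cK_N}\Tr(\tX\sigma),\quad
  \cK_N=\{\Phi_A\mid\Phi\in\cG_N\}.
  \label{eq:level}
\end{equation}

Our approach is to study the set
\begin{equation}
  \cK=\bigcap_{N\ge1}\cK_N.
\end{equation}
Measuring party $B$ turns a feasible point of level $N+1$ into feasible points of
level $N$. For a state in $\cK$, the loss of one level does not matter, so the
measurement splits it into states that are again in $\cK$. An extreme point
$\sigma$ admits no proper splitting. Hence $B$ is uncorrelated with $A$, and the
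two parties are in the state $\sigma\otimes\sigma$. This state is supported on
the symmetric subspace only if $\sigma$ is pure. In this way we arrive at the
main theorem; the details are in Appendix~\ref{app:main}.

\begin{theorem}[Theorem~2 of Ref.~\cite{Yu}]
  For $\dF=\dC$, the values in Eqs.~\eqref{eq:problem} and \eqref{eq:level} obey
  \begin{equation}
    \xi\le\xi_{N+1}\le\xi_N\quad\text{and}\quad\lim_{N\to\infty}\xi_N=\xi.
    \label{eq:complete}
  \end{equation}
  \label{thm:main}
\end{theorem}

No feasibility assumption is made. As a finite $\xi_N$ is at least the smallest
eigenvalue of $X$, an infeasible problem is detected at some finite level. One
may also add any condition that holds for all $\sigma^{\otimes N}$ with
$\sigma\in\cP$, such as positivity of the partial transposes. The resulting
values lie between $\xi$ and $\xi_N$ and therefore converge as well.

\subsection{Optimization over real matrices}

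For $\dF=\dR$, the hierarchy of Ref.~\cite{Yu} uses real matrices $\Phi$ and
requires in addition
\begin{equation}
  \Phi^{T_A}=\Phi,
  \label{eq:PT}
\end{equation}
where $T_A$ is the transposition of party $A$. This is one more constraint of the
form~\eqref{eq:cons}, for the linear map $\sigma\mapsto\sigma^T-\sigma$. Since
our argument works for an arbitrary linear map $\cE$, the real case needs no new
idea; see Appendix~\ref{app:variants}.

\begin{theorem}[Theorem~4 of Ref.~\cite{Yu}]
  For $\dF=\dR$, restrict $\cG_N$ to the real states that satisfy
  Eq.~\eqref{eq:PT}. Then Eq.~\eqref{eq:complete} holds.
  \label{thm:real}
\end{theorem}

\subsection{Relation to separable states}

In Ref.~\cite{Yu}, completeness is derived from an exact reformulation of
Eq.~\eqref{eq:problem} as an optimization over the separable states in $\cG_2$.
It is also remarked there that level $N$ solves this reformulation up to an error
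$O(nk/N)$ in the objective and the constraints. We use neither statement. So that
nothing is lost, Appendix~\ref{app:sep} recovers both by short versions of the
known arguments.

\section{More general problems}\label{sec:general}

We now turn to two extensions, which we state for $\dF=\dC$. Both are proved in
Appendix~\ref{app:variants}.

\subsection{Inequality constraints}

Let $Y$ be Hermitian and let $\Lambda$ preserve Hermiticity. The difficulty with
a constraint $\Lambda(\rho)\le Y$ is that it may hold for a mixture and fail for
some of its terms. We never have to pass from a mixture to its terms, other than
by a measurement, and a measurement preserves operator inequalities. Therefore
the proof of Theorem~\ref{thm:main} applies as it stands.

\begin{theorem}[Theorem~5 of Ref.~\cite{Yu}]
  Replace $\Lambda(\rho)=Y$ in Eq.~\eqref{eq:problem} by $\Lambda(\rho)\le Y$,
  and Eq.~\eqref{eq:cons} by
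  \begin{equation}
    (\cE_A\otimes\id_{B\cdots Z})(\Phi)\le0.
    \label{eq:ineq}
  \end{equation}
  Then Eq.~\eqref{eq:complete} holds.
  \label{thm:ineq}
\end{theorem}

\subsection{Quadratic and higher-order optimization}

An objective of degree $\ell$ can be written as $\Tr(X\rho^{\otimes\ell})$ with a
Hermitian $X$ on $(\dC^n)^{\otimes\ell}$. Let $\tX$ be the tensor product of $X$
with the identity on the $\ell$ auxiliary systems. It suffices to let the first
$\ell$ parties play the role of $A$.

\begin{theorem}[cf.\ Sec.~IV\,D of Ref.~\cite{Yu}]
  Replace the objective in Eq.~\eqref{eq:problem} by $\Tr(X\rho^{\otimes\ell})$.
  For $N\ge\ell$, let $\cK_N$ in Eq.~\eqref{eq:level} consist of the marginals of
  $\cG_N$ on the first $\ell$ parties. Then Eq.~\eqref{eq:complete} holds.
  \label{thm:higher}
\end{theorem}

\section{Conclusion}

We have shown that the hierarchy for rank-constrained SDPs is complete for two
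elementary reasons: its constraints survive a measurement, and two independent
copies of a state lie in the symmetric subspace only if the state is pure.

The argument is qualitative, as is the theorem it proves. It would be interesting
to see which bounds on $\xi_N-\xi$ follow from tracking how much each measurement
increases the purity. Another natural question is how far the method extends to
hierarchies with constraints that couple several systems \cite{PLG,Plavala}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two basic facts about finite-dimensional spaces. A decreasing sequence of
nonempty compact sets has a common point. A linear function on a nonempty compact
convex set attains its maximum at an extreme point (take a maximizer of largest
Euclidean norm).

First, we describe the effect of a measurement. Let $\Phi\in\cG_{N+1}$, and let
$\ket{u}$ be a unit vector of one party other than $A$. The operator
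$\Phi^u=\bra{u}\Phi\ket{u}$ on the remaining $N$ parties is positive
semidefinite. It inherits Eqs.~\eqref{eq:sym} and \eqref{eq:cons}, because
neither $\cE_A$ nor the permutations of the remaining parties act on the measured
party. Hence,
\begin{equation}
  \Phi^u=0\quad\text{or}\quad\Phi^u/\Tr(\Phi^u)\in\cG_N.
  \label{eq:condition}
\end{equation}
Summing over an orthonormal basis, we see that tracing out this party maps
$\cG_{N+1}$ into $\cG_N$. The compact convex sets $\cK_N$ are therefore
decreasing. They contain $\cP$, as $\sigma^{\otimes N}\in\cG_N$ for
$\sigma\in\cP$. This proves $\xi\le\xi_{N+1}\le\xi_N$.

Second, we determine the extreme points of $\cK$.

\begin{lemma}
  Every extreme point $\sigma$ of $\cK$ belongs to $\cP$.
  \label{lem:extreme}
\end{lemma}

\begin{proof}
  The sets $\{\Phi_{AB}\mid\Phi\in\cG_N,~\Phi_A=\sigma\}$ with $N\ge2$ are
  nonempty, compact, and decreasing. Let $\Psi$ be a common point. As
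  $\Psi\in\cG_2$, we have $V\Psi=\Psi$ for the swap operator $V$, and
  $\Psi_B=\Psi_A=\sigma$.

  For a unit vector $\ket{u}$ of party $B$, the operator
  $\Psi^u=\bra{u}\Psi\ket{u}$ on $A$ has the trace $p_u=\bra{u}\sigma\ket{u}$.
  Since $\Psi$ extends to a point of $\cG_{N+1}$ for every $N$,
  Eq.~\eqref{eq:condition} shows that either $\Psi^u=0$ or $\Psi^u/p_u\in\cK$.
  Moreover, $\sigma=\sum_u\Psi^u$ when $\ket{u}$ runs through any orthonormal
  basis. As $\sigma$ is extreme and every unit vector is part of such a basis,
  $\Psi^u=p_u\sigma$ for all $\ket{u}$. In other words,
  \begin{equation}
    \bra{u}_B\,(\Psi-\sigma\otimes\sigma)\,\ket{u}_B=0
    \quad\text{for all }\ket{u}.
  \end{equation}
  The projectors $\ket{u}\bra{u}$ span all matrices on $\cH$, so
  $\Psi=\sigma\otimes\sigma$. It follows that
  \begin{equation}
    \Tr(\sigma^2)=\Tr[V(\sigma\otimes\sigma)]=\Tr(V\Psi)=1,
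    \label{eq:swap}
  \end{equation}
  i.e., $\sigma$ is pure. Finally, $\cE(\sigma)=0$ because $\sigma\in\cK_1$.
\end{proof}

Last, let $c=\lim_{N\to\infty}\xi_N$. We know that $c\ge\xi$, and for the reverse
inequality we may assume $c>-\infty$. The sets
$\{\sigma\in\cK_N\mid\Tr(\tX\sigma)\ge c\}$ are then nonempty, compact, and
decreasing. Thus $\cK$ is nonempty, and the maximum of $\Tr(\tX\sigma)$ over
$\cK$ is at least $c$. It is attained at an extreme point, which lies in $\cP$ by
Lemma~\ref{lem:extreme}. Hence $\xi\ge c$, and Theorem~\ref{thm:main} is
proved.\qed

\section{Proofs of Theorems~\ref{thm:real}, \ref{thm:ineq}, and
\ref{thm:higher}}\label{app:variants}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
  Extend $\Lambda$ complex-linearly, and apply Appendix~\ref{app:main} with the
  map $\sigma\mapsto\cE(\sigma)\oplus(\sigma^T-\sigma)$ in place of $\cE$. Now
  $\cP$ consists of the real pure states with $\cE(\sigma)=0$. Since a real
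  $\rho$ has a real factor $W$, Eq.~\eqref{eq:pure} gives the value of the real
  problem. The sets $\cG_N$ are now defined by Eqs.~\eqref{eq:sym},
  \eqref{eq:cons}, and \eqref{eq:PT}. By permutation symmetry, their elements are
  invariant under the transposition of each party. Hence they satisfy
  $\Phi^T=\Phi$ and, being Hermitian, are real. So these are exactly the feasible
  regions of the real hierarchy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
  Define $\cP$ with $\cE(\sigma)\le0$. The sets $\cG_N$ are still compact and
  convex, and contain $\sigma^{\otimes N}$ for $\sigma\in\cP$.
  Equation~\eqref{eq:condition} remains true, because
  \begin{equation}
    (\cE_A\otimes\id)(\Phi^u)=\bra{u}(\cE_A\otimes\id)(\Phi)\ket{u}\le0.
  \end{equation}
  The rest of Appendix~\ref{app:main} is unchanged, except that $\sigma\in\cK_1$
  now means $\cE(\sigma)\le0$.
\end{proof}

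For the same reason, Eqs.~\eqref{eq:cons}, \eqref{eq:PT}, and \eqref{eq:ineq} can
be imposed together, with different maps.

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
  Let $\tau$ be an extreme point of $\bigcap_{N\ge\ell}\cK_N$. We repeat the
  proof of Lemma~\ref{lem:extreme}, keeping the first $\ell$ parties and
  measuring party $\ell+1$. This gives $\Psi\in\cG_{\ell+1}$ with
  $\Psi=\tau\otimes\sigma$, where $\sigma$ is the common one-party marginal of
  $\Psi$. The marginal of the first and the last party is
  $\sigma\otimes\sigma\in\cG_2$, so $\sigma\in\cP$ as in Eq.~\eqref{eq:swap}. All
  one-party marginals of $\tau$ equal this pure state, and hence
  $\tau=\sigma^{\otimes\ell}$. The first and last steps of
  Appendix~\ref{app:main} now apply with
  $\{\sigma^{\otimes\ell}\mid\sigma\in\cP\}$ in place of $\cP$.
\end{proof}

\section{Optimization over separable states}\label{app:sep}

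First, we verify Theorems~1 and 3 of Ref.~\cite{Yu}, which say that $\xi$ is the
maximum of $\Tr(\tX\Psi_A)$ over the separable states $\Psi\in\cG_2$. The
argument is a condensed form of the one given there; for $\dF=\dR$, the map $\cE$
is enlarged as in Appendix~\ref{app:variants}. Every $\sigma\otimes\sigma$ with
$\sigma\in\cP$ is admissible. Conversely, let
$\Psi=\sum_ip_i\,\alpha_i\otimes\beta_i\in\cG_2$ with $p_i>0$ and pure states
$\alpha_i,\beta_i$. From $1=\Tr(V\Psi)=\sum_ip_i\Tr(\alpha_i\beta_i)$ we get
$\alpha_i=\beta_i$. If the linear functional $e(\cdot)$ is a matrix entry of
$\cE(\cdot)$, then Eq.~\eqref{eq:cons} gives
$\sum_ip_i\,e(\alpha_i)\alpha_i=0$. Taking the adjoint and applying $e$ yields
$\sum_ip_i\lvert e(\alpha_i)\rvert^2=0$. Thus all $\alpha_i$ lie in $\cP$, and
$\Tr(\tX\Psi_A)\le\xi$.

Second, we recover the error estimate at the end of Appendix~B of Ref.~\cite{Yu},
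using the standard covariant measurement \cite{CKMR,NOP}. As in that remark, we
rescale the data so that $\norm{X}_\infty\le1$ and $\cE$ does not increase the
trace norm. Let $d=nk$ and $D_N=\binom{N+d-1}{N}$. For the uniform probability
measure on the unit vectors of $\cH$, one has \cite{Harrow}
\begin{equation}
  D_N\int\ket{u}\bra{u}^{\otimes N}\md u=P_N^+.
\end{equation}
Take an optimal $\Phi\in\cG_N$ and define the operators
$\tau_u=D_{N-1}\bra{u}^{\otimes(N-1)}\Phi\ket{u}^{\otimes(N-1)}$ on $A$. They
satisfy $\tau_u\ge0$, $\cE(\tau_u)=0$, and
\begin{equation}
  \int\tau_u\,\md u=\Phi_A,\quad
  \int\bra{u}\tau_u\ket{u}\,\md u=\frac{D_{N-1}}{D_N}.
\end{equation}
Let $t_u=\Tr(\tau_u)$, and let $\psi_u$ be the projector onto a measurably chosen
eigenvector for the largest eigenvalue $\lambda_u$ of $\tau_u$. Since
$\norm{\tau_u-t_u\psi_u}_1=2(t_u-\lambda_u)$ and
$\lambda_u\ge\bra{u}\tau_u\ket{u}$, we obtain
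\begin{equation}
  \int\norm{\tau_u-t_u\psi_u}_1\,\md u\le\varepsilon:=\frac{2(d-1)}{N+d-1}.
\end{equation}
Consequently, the separable state $\Psi=\int t_u\,\psi_u\otimes\psi_u\,\md u$
satisfies $V\Psi=\Psi$ and
\begin{equation}
  \xi_N\le\Tr(\tX\Psi_A)+\varepsilon,\quad
  \norm{(\cE_A\otimes\id_B)(\Psi)}_1\le\varepsilon,
\end{equation}
which is the claimed estimate with $\varepsilon=O(nk/N)$.

\end{document}
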